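\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\eps}{\epsilon}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\COND}{\mathsf{COND}}
\newcommand{\PCOND}{\mathsf{PCOND}}
\newcommand{\ICOND}{\mathsf{ICOND}}
\newcommand{\lead}[1]{\par\medskip\noindent\textbf{#1}}

\title{Short proofs for distribution testing\\ with conditional samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonne, Ron and Servedio showed that $\mathrm{poly}(\log N,1/\eps)$ conditional
samples, and often just $\mathrm{poly}(1/\eps)$, suffice to test whether a
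distribution over $[N]$ is uniform, equals a known distribution, or equals a second
unknown one, and to estimate its distance from uniform. We give a short,
self-contained proof of all their upper and lower bounds for these problems.

Five of their seven upper bounds come from a single tester, which compares two coins
and is analyzed with the AM--GM and Cauchy--Schwarz inequalities. The distance from
uniform can be read off the ratio of the biases of two other coins. The simpler
algorithms are also more efficient. For example, two unknown distributions are tested
with $\tO(\log N/\eps^2)$ pair queries, in place of $\tO(\log^6N/\eps^{21})$.
\end{abstract}

\section{Introduction}

\subsection{Background: the cost of ordinary samples}

Independent draws reveal little about a distribution over a large domain
$[N]=\{1,\dots,N\}$. Deciding whether it is the uniform distribution $\U$ or far
from $\U$ takes $\Omega(\sqrt N)$ draws~\cite{Pan08}. Canonne, Ron and
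Servedio~\cite{CRS15} and, independently, Chakraborty, Fischer, Goldhirsh and
Matsliah~\cite{CFGM13} found that this cost almost disappears if the algorithm may
choose the set from which each draw comes.

\subsection{The model}

\begin{defn}
The oracle $\COND_D$ receives a set $S\subseteq[N]$ with $D(S)>0$ and answers with a
fresh draw from $D_S$, where $D_S(i)=D(i)/D(S)$ for $i\in S$. The oracle $\PCOND_D$
allows only $S=[N]$ and pairs. The oracle $\ICOND_D$ allows only intervals.
\end{defn}

We keep the strict convention of~\cite{CRS15} that a set of mass zero may never be
queried. A query on a singleton has a known answer and is simply skipped.

\subsection{Our results}

The main result of~\cite{CRS15} is the list of ten bounds in their Table~1, which we
repeat in Table~\ref{tab}. We prove each of them, in the same or a stronger form.

\begin{thm}[Main theorem]\label{thm:main}
Let $N\ge2$ and $0<\eps\le1/2$. All the bounds on worst-case query complexity in
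Table~\ref{tab} hold.
\end{thm}

\begin{table}[ht]\centering\small\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|l|c|}\hline
Problem & Oracle & Bound in \cite{CRS15} & Bound proved here & Theorem\\\hline
$D=\U$? & $\PCOND$ & $\tO(1/\eps^2)$ & $O(\log^2(1/\eps)/\eps^2)$ & \ref{thm:unif}\\
 & $\COND$ & $\Omega(1/\eps^2)$ & the same & \ref{thm:unif-lb}\\
 & $\ICOND$ & $\tO(\log^3N/\eps^3)$ & $\tO(\log N/\eps^2)$ & \ref{thm:int}\\
 & $\ICOND$ & $\Omega(\log N/\log\log N)$ & the same & \ref{thm:int-lb}\\\hline
$D=D^*$ (known)? & $\COND$ & $\tO(1/\eps^4)$ & $O(\log^3(1/\eps)/\eps^2)$ & \ref{thm:known}\\
 & $\PCOND$ & $\tO(\log^4N/\eps^4)$ & $\tO(\log N/\eps^2)$ & \ref{thm:known-pair}\\
 & $\PCOND$ & $\Omega(\sqrt{\log N/\log\log N})$ & the same & \ref{thm:known-lb}\\\hline
$D_1=D_2$ (unknown)? & $\COND$ & $\tO(\log^5N/\eps^4)$ & $\tO(\log N/\eps^2)$ & \ref{thm:equiv}\\
 & $\PCOND$ & $\tO(\log^6N/\eps^{21})$ & $\tO(\log N/\eps^2)$ & \ref{thm:equiv}\\\hline
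$\dtv(D,\U)\pm\eps$ & $\PCOND$ & $\tO(1/\eps^{20})$ & $O(\log^3(1/\eps)/\eps^2)$ & \ref{thm:dist}\\\hline
\end{tabular}
\caption{The ten bounds. As in \cite{CRS15}, the $\ICOND$ lower bound is for
$\eps=1/3$ and the $\PCOND$ lower bound is for $\eps=1/2$. Both are asymptotic in $N$.}
\label{tab}
\end{table}

\subsubsection{A high-level view of the proof}

If $P$ is far from $Q$, then a point $x$ drawn from $Q$ has a fair chance of being
noticeably lighter under $P$. The difficulty is to see this, because a conditional
query only compares $x$ with other points, whose masses may be wrong as well.

We compare $x$ with a set $S$ that is itself \emph{sampled from $P$}, out of a fixed
partition. The probability that $S$ is chosen and that the query $S\cup\{x\}$ then
returns $x$ is
\begin{equation}\label{eq:swap}
P(S)\cdot\frac{P(x)}{P(S\cup\{x\})}\;=\;P(x)\cdot\frac{P(S)}{P(S\cup\{x\})}\,.
\end{equation}
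The absolute mass $P(x)$ comes out as a factor. With one more query we obtain coins of
biases
\[
P(x)\|u\|^2,\qquad Q(x)\|v\|^2,\qquad P(x)\langle u,v\rangle
\]
for two unknown vectors $u,v$. If $P=Q$, the three biases agree. If $P(x)<Q(x)$, then
by AM--GM the third is below the average of the first two, \emph{whatever $u$ and $v$
are}. So we need to know nothing about how $P$ behaves away from $x$.
Identity~\eqref{eq:swap} also gives two coins whose biases have ratio exactly $ND(x)$,
and this estimates the distance from uniform.

\subsection{Earlier proofs, and what we take from them}

\lead{Uniformity and known distributions.}
The closest work is that of Falahatgar et al.~\cite{FJO15}, who first reached
$\tO(1/\eps^2)$ $\COND$ queries for a known $D^*$. They select candidate points and
run three different tests on each, one for each case of their analysis. One of the
three is a separate tester for near-uniform distributions. Lemma~\ref{lem:duel}
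replaces these cases and the inner tester by one inequality. We keep their schedule of
linearly growing thresholds, a form of Levin's work investment strategy~\cite{Lev87},
and we keep the greedy grouping of light points from~\cite{CRS15}. For $\PCOND$,
Narayanan~\cite{Nar20} has the sharper bound $\tO(\sqrt{\log N}/\eps^2)$, which we do
not recover.

\lead{Two unknown distributions.}
The two algorithms of~\cite{CRS15} cover the domain by approximate weight classes,
or simulate an oracle for the values $D(x)$. For $\COND$, more elaborate algorithms
lower the dependence on $N$ to $\log\log N$~\cite{FJO15,AFL25}; we do not recover this
either. The simplest earlier tester we know is Kamath's~\cite{Kam26}, which makes
$\tO(\log N/\eps^2)$ non-adaptive queries. Its analysis combines a tail-discrepancy
lemma from~\cite{FJO15}, bucketing, and a calculation of the expected discrepancy of a
random set. It queries large sets, so it gives no $\PCOND$ bound. We need none of these
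ingredients, although our use of Cauchy--Schwarz with the telescoping sum in
Section~\ref{sec:cond} parallels his Lemma~8. To our knowledge, the $\PCOND$ bound of
Theorem~\ref{thm:equiv} is new.

\lead{Distance from uniform.}
Both~\cite{CRS15} and Narayanan~\cite{Nar20}, who first obtained $\tO(1/\eps^2)$,
search for a reference point of mass near $1/N$, estimate its mass, and treat
separately the case that there is none. Our estimator has no reference point. For
pairs, \eqref{eq:swap} is the detailed balance relation for Barker's
rule~\cite{Bar65}, which also underlies ranking from pairwise
comparisons~\cite{NOS17}. Our last step is multilevel Monte Carlo~\cite{Gil08}. It
plays the part of Narayanan's multiscale sampling, and is needed only to match his
bound.

\lead{Interval queries and lower bounds.}
Our $\ICOND$ tester is the argument of Adar, Fischer and Levi~\cite{AFL24},
specialized to $\U$. The hard instances in the lower bounds are those of~\cite{CRS15},
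with small changes. Theorem~\ref{thm:unif-lb} is a standard relative entropy
calculation, and the proof of Theorem~\ref{thm:known-lb} condenses theirs. For
Theorem~\ref{thm:int-lb}, we replace their non-adaptive bound and hybrid argument by
one estimate on the likelihood of a fixed transcript. This general way of handling
adaptivity is well known~\cite{Fis01,Pat08}.

\section{Preliminaries}

\subsection{Definitions}

We use $\dtv(P,Q)=\sum_x\max\{Q(x)-P(x),0\}$. A \emph{tester} for $P=Q$ must accept if
$P=Q$ and reject if $\dtv(P,Q)\ge\eps$, each with probability at least $2/3$. Queries
to a known distribution cost nothing, since the tester can answer them itself. The
\emph{bias} of a coin is its probability of heads. We write $\tO(t)$ for
$O(t\log^{O(1)}t)$.

\subsection{Useful tools}

Let $\KL(P\|Q)=\sum_xP(x)\ln\frac{P(x)}{Q(x)}$, and let $\kl(t,a)$ be this quantity for
coins of biases $t$ and $a$. We use the standard inequalities
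\begin{equation}\label{eq:pinsker}
2\,\dtv(P,Q)^2\le\KL(P\|Q)\le\sum_x\frac{(P(x)-Q(x))^2}{Q(x)}\,.
\end{equation}
The first is Pinsker's, and the second follows from $\ln z\le z-1$. We also use the
chain rule: for two distributions on sequences, $\KL(P\|Q)$ is the sum over positions
of the $P$-expected divergence between the laws of the next entry given the earlier
ones. See~\cite{CT06}.

Let $\hat a$ be the fraction of heads in $m$ flips of a coin of bias $a$. By the
Chernoff--Hoeffding bound~\cite{Hoe63}, $\Pr[\hat a\ge t]$ for $t\ge a$ and
$\Pr[\hat a\le t]$ for $t\le a$ are at most $e^{-m\,\kl(t,a)}$. Since
$\ln z\ge2(1-z^{-1/2})$, we have
$\kl(t,a)\ge(\sqrt t-\sqrt a)^2+(\sqrt{1-t}-\sqrt{1-a})^2$. Hence for $s>0$,
\begin{equation}\label{eq:chernoff}
\Pr\big[\,|\sqrt{\hat a}-\sqrt a|\ge s\,\big]\le2e^{-ms^2}.
\end{equation}

\section{Three procedures}

\subsection{The procedure \textsc{Test-Coins}}

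A \emph{source} hands out independent, identically distributed pairs of coins. Each
pair has hidden biases $(\alpha,\beta)$, and its coins can be flipped as often as we
like.

\begin{alg}[\textsc{Test-Coins}, with parameter $0<\gamma\le1/2$]
Let $n=\lceil4/\gamma\rceil$. For $i=1,\dots,n$:
\begin{enumerate}
\item Take a new pair and flip each coin $\lceil16(n/i)\ln(40n)\rceil$ times. Let
$\hat\alpha,\hat\beta$ be the fractions of heads.
\item Reject if $|\hat\alpha^{1/2}-\hat\beta^{1/2}|\ge\frac12\sqrt{i/n}$.
\end{enumerate}
Accept if no round rejects.
\end{alg}

\begin{lem}\label{lem:coins}
\textsc{Test-Coins} uses $O(\gamma^{-1}\log^2(1/\gamma))$ pairs and flips. With
probability at least $2/3$, it accepts if $\alpha=\beta$ always, and rejects if
$\E(\sqrt\alpha-\sqrt\beta)^2\ge\gamma$.
\end{lem}

\begin{proof}
The number of flips is a harmonic sum, $O(n\log^2n)$. By~\eqref{eq:chernoff} and a
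union bound over the $2n$ coins, with probability at least $9/10$ every round $i$
estimates both square roots with error less than $\frac14\sqrt{i/n}$. In that event,
round $i$ does not reject if $\alpha=\beta$, and does reject if
$Z=(\sqrt\alpha-\sqrt\beta)^2$ is at least $i/n$. Suppose $\E Z\ge\gamma$. As
$0\le Z\le1$,
\[
\sum_{i=1}^n\Pr[Z\ge i/n]=\E\lfloor nZ\rfloor\ge n\gamma-1\ge3 .
\]
The rounds are independent, so some round $i$ has $Z\ge i/n$ except with probability
at most $e^{-3}$. Finally, $1/10+e^{-3}<1/3$.
\end{proof}

\subsection{The procedure \textsc{Duel}}

Fix distributions $P,Q$, a point $x$ with $Q(x)>0$, and a partition $\Pi_x$ of $[N]$.
Let
\[
n(x)=\big|\{S\in\Pi_x:\;Q(S)\ge Q(x)\}\big| .
\]
This is at least $1$, because the cell containing $x$ is counted.

\begin{alg}[$\textsc{Duel}_{R,R'}(x)$, for distributions $R,R'$]\leavevmode
\begin{enumerate}
\item Draw $y$ from $R$. Let $S$ be the cell of $\Pi_x$ containing $y$, and let
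$T=S\cup\{x\}$.
\item Query $\COND_R(T)$ and then $\COND_{R'}(T)$. Output heads if the first answer is
$x$ and the second lies in $S$. Otherwise output tails.
\end{enumerate}
\end{alg}

The \emph{coins of $x$} are as follows. The first, of bias $\alpha_x$, runs
$\textsc{Duel}_{P,P}(x)$ or $\textsc{Duel}_{Q,Q}(x)$, choosing afresh with equal
probability at each flip. The second, of bias $\beta_x$, runs $\textsc{Duel}_{P,Q}(x)$.
A flip takes at most three queries. All of them are legal: $T$ always contains $x$, so
$Q(T)>0$, and $P$ is queried on $T$ only when $y$ was drawn from $P$.

\begin{lem}\label{lem:duel}
If $P=Q$, then $\alpha_x=\beta_x$. If $P(x)\le Q(x)$, then
\[
Q(x)\big(\sqrt{\alpha_x}-\sqrt{\beta_x}\big)^2\ge\frac{n(x)\,(Q(x)-P(x))^2}{128}\,.
\]
\end{lem}

\begin{proof}
For $S\in\Pi_x$ let $u_S=P(S)/P(S\cup\{x\})$ and $v_S=Q(S)/Q(S\cup\{x\})$, with $u_S=0$
if $P(S)=0$. By~\eqref{eq:swap} and its analogue for $Q$,
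\[
\alpha_x=\sum_S\frac{P(x)u_S^2+Q(x)v_S^2}{2}\,,\qquad \beta_x=\sum_SP(x)u_Sv_S .
\]
These agree if $P=Q$. Now let $r=P(x)/Q(x)\le1$. By AM--GM,
$\alpha_x\ge\sqrt{P(x)Q(x)}\sum_Su_Sv_S$, so $\beta_x\le\sqrt r\,\alpha_x$. Thus
\[
\sqrt{\alpha_x}-\sqrt{\beta_x}\ge(1-r^{1/4})\sqrt{\alpha_x}\ge\frac{1-r}{4}\sqrt{\alpha_x}\,.
\]
Each of the $n(x)$ cells with $Q(S)\ge Q(x)$ has $v_S\ge1/2$, so
$\alpha_x\ge Q(x)n(x)/8$. Square the last display and multiply by $Q(x)$.
\end{proof}

\subsection{The procedure \textsc{Test-Equal}}

\begin{alg}[\textsc{Test-Equal}, given $\eps$, partitions $\Pi_x$, and a number $H\ge1$]
Run \textsc{Test-Coins} with $\gamma=\eps^2/(512H)$ on the source that draws $x$ from
$Q$ and hands out the coins of $x$.
\end{alg}

\begin{lem}\label{lem:equal}
Suppose that some subset $G$ of the support of $Q$ satisfies
\[
Q(G)\ge1-\eps/2\qquad\text{and}\qquad\sum_{x\in G}\frac1{n(x)}\le H .
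\]
Then \textsc{Test-Equal} is a tester for $P=Q$ that makes
$O(H\eps^{-2}\log^2(H/\eps))$ queries. If all cells are singletons, these are $\PCOND$
queries.
\end{lem}

\begin{proof}
We apply Lemma~\ref{lem:coins}, which gives the number of queries. With singleton
cells, every query set is $[N]$ or $\{x,y\}$.

\lead{Completeness:} If $P=Q$, then $\alpha_x=\beta_x$ for every $x$.

\lead{Soundness:} Let $\dtv(P,Q)\ge\eps$ and $G'=\{x\in G:P(x)\le Q(x)\}$. Points outside
$G$ contribute at most $\eps/2$ to the distance, so
$\sum_{x\in G'}(Q(x)-P(x))\ge\eps/2$. By Lemma~\ref{lem:duel} and Cauchy--Schwarz,
\[
\E_{x\sim Q}\big(\sqrt{\alpha_x}-\sqrt{\beta_x}\big)^2
\ge\frac1{128}\sum_{x\in G'}n(x)(Q(x)-P(x))^2
\ge\frac{(\eps/2)^2}{128H}=\gamma.\qedhere
\]
\end{proof}

For the algorithms of the next three sections, it only remains to count cells.

\section{Upper and lower bounds for uniformity}

\subsection{An \texorpdfstring{$\tO(1/\eps^2)$-query $\PCOND$}{almost optimal PCOND} algorithm}

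\begin{thm}\label{thm:unif}
There is a $\PCOND_D$ tester for $D=\U$ that makes $O(\log^2(1/\eps)/\eps^2)$ queries.
\end{thm}

\begin{proof}
Use Lemma~\ref{lem:equal} with $P=D$, $Q=\U$ and singleton cells. Then $n(x)=N$ for all
$x$, so we may take $G=[N]$ and $H=1$.
\end{proof}

\subsection{A nearly matching lower bound for \texorpdfstring{$\COND$}{COND}}

\begin{thm}\label{thm:unif-lb}
Every $\COND_D$ tester for $D=\U$ makes $\Omega(1/\eps^2)$ queries.
\end{thm}

\begin{proof}
At least one query is needed, so assume $\eps\le1/6$. Let $D$ give mass $(1+3\eps)/N$
to each of $\lfloor N/2\rfloor$ points, $(1-3\eps)/N$ to each of $\lfloor N/2\rfloor$
others, and $1/N$ to the remaining point if $N$ is odd. Then $\dtv(D,\U)\ge\eps$. For
all $S$ and $i\in S$ we have $|D_S(i)/\U_S(i)-1|\le6\eps/(1-3\eps)\le12\eps$, so
$\KL(D_S\|\U_S)\le144\eps^2$ by~\eqref{eq:pinsker}. By the chain rule, the views of a
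$k$-query tester under $D$ and under $\U$ have divergence at most $144k\eps^2$. Their
variation distance is at least $1/3$, so~\eqref{eq:pinsker} gives $144k\eps^2\ge2/9$.
\end{proof}

\section{Testing against a known distribution \texorpdfstring{$D^*$}{D*}}

\subsection{An \texorpdfstring{$\tO(\log N/\eps^2)$-query $\PCOND$}{almost logarithmic PCOND} algorithm}

\begin{thm}\label{thm:known-pair}
For every known $D^*$ there is a $\PCOND_D$ tester for $D=D^*$ that makes
$\tO(\log N/\eps^2)$ queries.
\end{thm}

\begin{proof}
Use Lemma~\ref{lem:equal} with $P=D$, $Q=D^*$, singleton cells, and $G$ the support of
$Q$. The $i$-th heaviest point of $Q$ has $n(x)\ge i$, so we may take $H=1+\ln N$.
\end{proof}

\subsection{A lower bound for \texorpdfstring{$\PCOND$}{PCOND}}

\begin{thm}\label{thm:known-lb}
Let $\eps=1/2$. There is a $D^*$ over $[N]$ for which every $\PCOND_D$ tester for
$D=D^*$ makes $\Omega(\sqrt{\log N/\log\log N})$ queries.
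\end{thm}

\lead{Intuition.} Any two masses will be equal or very different, so the answers to
pair queries can be simulated without the oracle.

\begin{proof}
Put $r=10k^2$ and $K=100k$, where $k$ is the largest integer for which $2K^{4r}\le N$.
Then $k=\Theta(\sqrt{\log N/\log\log N})$. Split $[N]$ into buckets $B_1,\dots,B_{4r}$,
with $|B_i|=K^i$ for $i<4r$ and $|B_{4r}|\ge K^{4r}$. Let $D^*$ spread mass $1/(4r)$
evenly over each bucket. Arrange the buckets in $r$ groups of four. To obtain a random
$D$, pick one bucket in each group, uniformly and independently. Multiply the masses in
the picked buckets by $3$ and all others by $1/3$. Each group keeps its mass $1/r$, we
have $\dtv(D,D^*)=1/2$, and $\E D(x)=D^*(x)$ for all $x$.

Take an algorithm with at most $k$ queries. Answer its pair queries without the oracle:
return a uniform point of the pair if both lie in one bucket, and otherwise return the
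point in the earlier bucket. Under $D^*$ or any $D$, such an answer is within variation
distance $9/K$ of the true one. So the acceptance probability changes by at most
$9k/K=0.09$.

The modified algorithm sees only $k$ ordinary samples, which we may draw in advance. In
both cases their groups are independent and uniform, and are distinct except with
probability at most $k^2/(2r)=0.05$. Given any sequence of distinct groups, the samples
have the same law in both cases, because the groups are perturbed independently and
$\E D=D^*$. Hence the original acceptance probabilities differ by at most
$2(0.09)+0.05<1/3$.
\end{proof}

\subsection{An \texorpdfstring{$\tO(1/\eps^2)$-query $\COND$}{almost optimal COND} algorithm}\label{sec:cond}

\begin{thm}\label{thm:known}
For every known $D^*$ there is a $\COND_D$ tester for $D=D^*$ that makes
$O(\log^3(1/\eps)/\eps^2)$ queries.
\end{thm}

\lead{Intuition.} With singleton cells, the points lighter than $x$ do not count
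towards $n(x)$. Since $D^*$ is known, we can merge them into cells that do.

\begin{proof}
Let $P=D$ and $Q=D^*$. Relabel so that $Q(1)\le\dots\le Q(N)$, and put $F(x)=Q([x])$.
To form $\Pi_x$, scan $1,\dots,x$, closing the current cell as soon as its mass reaches
$Q(x)$. The points after $x$, if any, form one more cell. The point $x$ closes a cell,
and each closed cell has mass in $[Q(x),2Q(x))$. Hence $n(x)\ge F(x)/(2Q(x))$.

Let $g$ be the first point with $F(g)>\eps/2$, and let $G=\{g,\dots,N\}$. Then $G$ lies
in the support of $Q$, and $Q(G)\ge1-\eps/2$. Using $1-1/z\le\ln z$,
\[
\sum_{x\in G}\frac1{n(x)}\le2\sum_{x\ge g}\frac{Q(x)}{F(x)}
\le2+2\sum_{x>g}\ln\frac{F(x)}{F(x-1)}\le2+2\ln\frac2\eps\,.
\]
Apply Lemma~\ref{lem:equal} with $H=2+2\ln(2/\eps)$.
\end{proof}

\section{Testing two unknown distributions}

\begin{thm}\label{thm:equiv}
There is a tester for $D_1=D_2$ that makes $\tO(\log N/\eps^2)$ queries to
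$\PCOND_{D_1}$ and $\PCOND_{D_2}$. In particular, the same bound holds for $\COND$.
\end{thm}

\begin{proof}
In the proof of Theorem~\ref{thm:known-pair}, neither the partitions nor $H$ depend on
$Q$. So that tester uses $Q$ only through $\PCOND_Q$. Run it with $P=D_1$ and $Q=D_2$.
\end{proof}

\section{Estimating the distance from uniform}

\begin{thm}\label{thm:dist}
With $O(\log^3(1/\eps)/\eps^2)$ queries to $\PCOND_D$, one can output a number that is
within $\eps$ of $\dtv(D,\U)$ with probability at least $2/3$.
\end{thm}

For a point $x$ with $D(x)>0$, we define two coins.
\begin{itemize}
\item Draw $y$ from $D$, query $\{x,y\}$, and output heads if the answer is $x$. Call
the bias $a_x$.
\item Draw $y$ from $\U$, query $\{x,y\}$, and output heads if the answer is $y$. Call
the bias $b_x$.
\end{itemize}
With $W=\sum_yD(y)/D(\{x,y\})>0$, we have $a_x=D(x)W$ and $b_x=W/N$. Therefore
\begin{equation}\label{eq:rho}
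\rho_x:=\frac{b_x}{\max\{a_x,b_x\}}=\min\Big\{1,\frac1{ND(x)}\Big\},
\qquad\text{and so}\qquad \E_{x\sim D}\,\rho_x=1-\dtv(D,\U).
\end{equation}
Draw $x$ from $D$, flip both coins $m$ times, and let $\hat a,\hat b$ be the fractions
of heads. Put $Y_m=\hat b/\max\{\hat a,\hat b\}\in[0,1]$, reading $0/0$ as $0$.

\begin{lem}\label{lem:mse}
$\E(Y_m-\rho_x)^2\le(1+18\ln m)/m$, the expectation being over $x$ and the flips.
\end{lem}

\begin{proof}
Fix $x$, and let $M=\max\{a_x,b_x\}$ and $\hat M=\max\{\hat a,\hat b\}$. Then
\[
M\,|Y_m-\rho_x|=|(M-\hat M)Y_m+\hat b-b_x|\le|\hat a-a_x|+2|\hat b-b_x| .
\]
Both $\hat a$ and $\hat b$ have variance at most $M/m$. So, given $x$, the mean squared
error is at most $9/(mM)\le9/(ma_x)$. It is also at most $1$.

The first coin shows heads with probability at least $1/2$ whenever $D(y)\le D(x)$, so
$a_x\ge\frac12D(\{y:D(y)\le D(x)\})$. Applying this to the heaviest $x$ with $a_x\le t$,
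if there is one, gives $\Pr_{x\sim D}[a_x\le t]\le2t$. Thus
\[
\E(Y_m-\rho_x)^2\le\int_0^1\Pr\Big[a_x\le\frac9{ms}\Big]ds
\le\frac1m+\int_{1/m}^1\frac{18}{ms}\,ds=\frac{1+18\ln m}m\,.\qedhere
\]
\end{proof}

Let $L$ be the least integer $L\ge0$ such that this bound is at most $\eps^2/4$ for
$m=2^L$. Then $L=\Theta(\log(1/\eps))$ and $2^L=O(L/\eps^2)$. By~\eqref{eq:rho},
$\E Y_{2^L}$ is within $\eps/2$ of $1-\dtv(D,\U)$. Averaging $O(1/\eps^2)$ copies of
$Y_{2^L}$ already gives an $\tO(1/\eps^4)$-query algorithm, which proves the bound
of~\cite{CRS15}. A telescoping sum saves the remaining factor.

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Let $X_0=Y_1$. For $1\le j\le L$ let $X_j=Y_{2^j}-Y_{2^{j-1}}$, where both terms use the
same $x$. Then $\sum_j\E X_j=\E Y_{2^L}$. One copy of $X_j$ costs $O(2^j)$ queries, and
$\E X_j^2=O(L/2^j)$ by Lemma~\ref{lem:mse}. For each $j$, average
$\lceil CL^2/(2^j\eps^2)\rceil$ independent copies of $X_j$, and output one minus the sum
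of these independent averages. The variance is $O(\eps^2/C)$, which is at most
$\eps^2/12$ for a large constant $C$. By Chebyshev's inequality, the sum is within
$\eps/2$ of $\E Y_{2^L}$ with probability at least $2/3$. The number of queries is
$O(L^3/\eps^2+2^L)=O(L^3/\eps^2)$.
\end{proof}

\section{An \texorpdfstring{$\tO(\log N/\eps^2)$-query $\ICOND$}{almost logarithmic ICOND} algorithm for uniformity}

\begin{thm}\label{thm:int}
There is an $\ICOND_D$ tester for $D=\U$ that makes $\tO(\log N/\eps^2)$ queries.
\end{thm}

\begin{proof}
For an interval $I$, let $I'$ consist of its first $\lceil|I|/2\rceil$ points. Start from
$[N]$ and repeatedly split each $I$ into $I'$ and $I\setminus I'$. After
$L=\lceil\log_2N\rceil$ levels, all nonempty intervals are singletons. Our source draws
$x$ from $D$ and a uniform level in $\{0,\dots,L-1\}$, and takes the interval $I$ of that
level containing $x$. It hands out coins of biases $\alpha=D_I(I')$ and $\beta=\U_I(I')$.
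A flip costs at most one query. We run \textsc{Test-Coins} with $\gamma=\eps^2/(9L)$ and
apply Lemma~\ref{lem:coins}.

\lead{Completeness:} If $D=\U$, then $\alpha=\beta$.

\lead{Soundness:} Either $|I|=1$ and $\alpha=\beta$, or $1/2\le\beta\le2/3$. In both cases
$\kl(\alpha,\beta)\le\frac92(\alpha-\beta)^2\le18(\sqrt\alpha-\sqrt\beta)^2$,
by~\eqref{eq:pinsker}. If $\dtv(D,\U)\ge\eps$, the chain rule for the $L$ choices that
determine $x$ gives
\[
2\eps^2\le\KL(D\|\U)=L\cdot\E\,\kl(\alpha,\beta)\le18L\cdot\E(\sqrt\alpha-\sqrt\beta)^2.\qedhere
\]
\end{proof}

\section{An \texorpdfstring{$\Omega(\log N/\log\log N)$ lower bound for $\ICOND$}{almost logarithmic lower bound for ICOND}}

\begin{thm}\label{thm:int-lb}
Let $\eps=1/3$. Every $\ICOND_D$ tester for $D=\U$ makes $\Omega(\log N/\log\log N)$
queries.
\end{thm}

\lead{Intuition.} We perturb $\U$ at a random scale. Much shorter intervals see a
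constant density, and much longer ones average the perturbation away. We fix the whole
transcript before choosing the scale, so adaptivity needs no separate treatment.

\begin{proof}
Put $r=20k$ and $K=20k^2$, where $k$ is the largest integer for which $K^{2r+1}\le N$.
Then $k=\Theta(\log N/\log\log N)$. Choose $\Delta$ uniformly from
$\{K^2,K^4,\dots,K^{2r}\}$, and cut the integers into consecutive blocks of length
$\Delta$ with a uniformly random offset. On each block contained in $[N]$, let $f=7/4$ on
one half and $f=1/4$ on the other, with an independent fair coin choosing whether the
left or the right half is heavy. Let $f=1$ on the rest of $[N]$. Then $D=f/N$ is a
distribution, and $\dtv(D,\U)\ge\frac38(1-2\Delta/N)\ge\frac38\cdot\frac9{10}>\frac13$.

Suppose a tester makes at most $k$ queries; by padding, it makes exactly $k$. Fix its
internal randomness. Call a transcript $\tau=(I_t,s_t)_{t\le k}$ of queries and answers
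\emph{spread} if $|s_t-s_{t'}|\ge|I_t|/K$ whenever $t'<t$ and $|I_t|\ge K$. Under $\U$,
each pair $t'<t$ violates this with probability at most $3/K$. So the transcript is
spread except with probability at most $\binom k2\cdot3/K<0.075$.

Fix a spread transcript $\tau$ that the tester can produce, and let $\bar f(I)$ be the
average of $f$ on $I$. We claim that
\begin{equation}\label{eq:ratio}
\frac{\E_D\Pr_D[\tau]}{\Pr_{\U}[\tau]}=\E\prod_{t=1}^k\frac{f(s_t)}{\bar f(I_t)}\ge0.8 .
\end{equation}
Call $I_t$ \emph{long} if $|I_t|\ge K\Delta$ and \emph{short} if $|I_t|\le\Delta/K$. At
most one value of $\Delta$ makes it neither. A short interval meets two half-blocks with
probability at most $2/K$ over the offset. So with probability at least
$1-k/r-2k/K\ge0.85$, every $I_t$ is long or lies in one half-block. Fix such a $\Delta$
and offset.

An interval inside a half-block contributes the factor $1$. A long interval has
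$\bar f(I_t)\le1+\Delta/|I_t|\le1+1/K$, since $f-1$ sums to $0$ on each whole block and
to at most $\Delta/2$ on each of the two end pieces. As $\tau$ is spread, the answers to
long queries are at least $\Delta$ apart, so they lie in different blocks. Their values
$f(s_t)$ are therefore independent, each with mean $1$. The conditional expectation of
the product is thus at least $(1+1/K)^{-k}\ge1-k/K\ge0.95$. This proves~\eqref{eq:ratio},
since $0.85\cdot0.95>0.8$.

Now sum over the accepting spread transcripts and average over the internal randomness.
The tester accepts the random $D$ with probability at least $0.8\,(2/3-0.075)>1/3$, a
contradiction.
\end{proof}

Theorems~\ref{thm:unif}--\ref{thm:int-lb} together prove Theorem~\ref{thm:main}.

\section{Conclusion}

With $\PCOND$ or $\COND$ queries, uniformity, equality to a known distribution and
equality of two unknown distributions are handled by one tester. Its cost is governed by
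the sum $\sum_x1/n(x)$, which is $1$, $O(\log(1/\eps))$ or $O(\log N)$ in our
applications.

Two questions seem natural. First, for two unknown distributions and $\PCOND$ queries,
the dependence on $N$ lies between $\sqrt{\log N}$ and $\log N$, up to powers of
$\log\log N$. What is the correct exponent? Second, Lemma~\ref{lem:duel} holds for every
partition, however it is chosen. Can good partitions be found for an unknown $Q$ simply
enough to give a short proof of the $\log\log N$ bounds of~\cite{FJO15,AFL25}?

\end{document}
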